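# Right-censored quantile regression on massive data: the number of groups and the length of their summaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ is divided into $K$ groups, and each group sends one message of $b$ bits. From these messages one estimates the $p$ coefficients of a right-censored quantile regression, at most $q$ of which are non-zero. We prove that the minimax squared error over all such procedures is, up to powers of $\log n$,
$$\frac qn\Big(1+\min\Big\{\frac{qK^2}{n},\ \frac{pq}{b}\Big\}\Big).$$
We assume a well-conditioned sub-Gaussian design, independent censoring, a regression quantile inside the follow-up period, and a conditional error density that is bounded below at zero and has a bounded derivative. We also assume $b\ge p\log^4n$ and $n/K\ge(p^2/q)\log^4n$. Up to logarithms, the full-data rate can therefore be kept in exactly two ways: by using at most $\sqrt{n/q}$ groups, or by sending $pq$ bits per group. The lower bound covers arbitrary messages and aggregation rules, and holds even without censoring. Two estimators based on convex optimisation attain the rate.

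**Keywords:** massive data, right-censoring, quantile regression, aggregated estimator, communication complexity, minimax rate.

## 1. Introduction

When a database is too large to be processed at once, it is often cut into $K$ groups. Each group is reduced to a short summary, and the summaries are combined. One would like many groups, short summaries and the accuracy of the full database. This paper determines when these three aims are compatible for right-censored quantile regression.

Our starting point is Ciuperca (2025). In that paper, each group supplies a censored adaptive LASSO estimator, the variables are selected by a vote, and the selected coefficients are averaged. Oracle properties are stated for a fixed number $p$ of variables and any $K=o(n)$. Su et al. (2023) study a related problem for weighted least squares. Plain averaging cannot have such a range in general, because the local biases do not average out. For uncensored quantile regression in fixed dimension, Volgushev et al. (2019) prove that $K=o(\sqrt n)$ is necessary and $K=o(\sqrt n/\log n)$ is sufficient. But that result concerns one estimator. It leaves open whether a bias correction, a vote or some other summary of about $p$ numbers could remove the restriction, particularly when $p$ is large.

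The restriction can be relaxed when the centre communicates back to the groups, as in Chen et al. (2019) and Tan et al. (2022). The signed voting method of Chang et al. (2026) also uses a return message. For lower bounds that cover all procedures, Zhang et al. (2013) and Braverman et al. (2016) treat Gaussian location and linear models, where the required message length is linear in $p$. Salehkaleybar et al. (2021) find a stronger obstruction for one-shot minimisation of general convex functions. There an observation is an arbitrary function, and the result does not apply to a given regression model.

We prove that, for quantile regression with many variables, the restriction on $K$ applies to every short summary. Under the assumptions of Section 2, and for groups of size at least $(p^2/q)\log^4n$, aggregation multiplies the minimax squared error by
$$1+\min\{qK^2/n,\ pq/b\},$$
up to logarithmic factors. In the dense case $q=p$, the communication needed for the full-data rate jumps from about $p$ to about $p^2$ bits when $K$ passes $\sqrt{n/p}$. This happens even when each group has many more observations than parameters. To our knowledge, neither this rate nor a superlinear communication lower bound for this problem was previously known. For $p$ fixed the factor is bounded, so the obstruction is an effect of the dimension.

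The main tool is an information inequality for weak oscillations in an unknown direction (Lemma 5). It is related in spirit to the memory lower bounds of Raz (2016), Sharan et al. (2019) and OpenAI (2026). The last of these bounds the information in a message by its length divided by the dimension, plus a term of the order of the dimension, in noiseless Gaussian regression. We need a bound without that additive term and proportional to the square of a weak signal.

Section 2 specifies the model and the class of aggregated estimators. Section 3 constructs two estimators. Section 4 gives the lower bound and the minimax rate. All proofs are in Section 5.

## 2. Model and assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms, $x_+=\max(x,0)$ and $\ell=\log n$. Times are on the logarithmic scale. The failure times satisfy
$$T_i=X_i^\top\beta^0+\varepsilon_i,\qquad i=1,\dots,n,$$
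with $X_i\in\mathbb R^p$. They are censored by variables $\mathcal C_i\in(-\infty,+\infty]$, so we observe $X_i$, $Y_i=\min(T_i,\mathcal C_i)$ and $\delta_i=\mathbf 1_{T_i\le\mathcal C_i}$. The function $G(t)=\mathbb P[\mathcal C\ge t]$ and the set $\mathcal A=\{j:\beta^0_j\ne0\}$ are unknown.

Fix a quantile index $\tau\in(0,1)$, a follow-up horizon $B>0$, a constant $L\ge1$ and an integer $s\ge1$.

**(A1)** The triples $(X_i,T_i,\mathcal C_i)$ are i.i.d., and $\mathcal C$ is independent of $(X,T)$. The restriction of $G$ to $(-\infty,B]$ is continuous, and $\mathbb P[Y\ge B]\ge1/L$.

**(A2)** For every unit vector $u$, $\mathbb E\exp((u^\top X)^2/L^2)\le2$ and $\mathbb E(u^\top X)^2\ge1/L$.

**(A3)** $|\mathcal A|\le q$, $\|\beta^0\|\le L$, and $X^\top\beta^0\le B-1/L$ almost surely.

**(A4)** Given $X=x$, the error has distribution function $F(\cdot|x)$ and density $f(\cdot|x)$, with $F(0|x)=\tau$ and $f(0|x)\ge1/L$. The density and its first $s$ derivatives are bounded by $L$.

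Let $\mathcal P_s$ be the set of laws satisfying (A1)–(A4). The principal case is $s=1$. The error law may depend on $X$, and all subjects still at risk may be censored at $B$. The letters $c,C$ denote positive constants depending only on $\tau,B,L,s$. All statements are for $n$ larger than such a constant.

The observations are divided, independently of their values, into $K$ groups of size $N=n/K$. An *aggregated estimator with $b$ bits* is any procedure of the following form. Group $k$ computes a message $M_k\in\{0,1\}^b$ from its own observations. The centre then computes $\check\beta$ from $M_1,\dots,M_K$. All parties may use a common random seed independent of the data, and computation is unrestricted. Define
$$\mathcal E_s=\inf\Big\{x:\ \text{some such estimator has }\sup_{\mathcal P_s}\mathbb P\big[\|\check\beta-\beta^0\|^2>x\big]\le\tfrac14\Big\}.$$

Throughout, we suppose that
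$$1\le q\le p\le n,\qquad N\ge q\ell^4,\qquad b\ge p\ell^4.\tag{1}$$
In our procedures, every transmitted number is clipped to $[-n^5,n^5]$ and rounded to a multiple of $n^{-30}$. It then costs $O(\ell)$ bits. So (1) allows each group to send, for instance, its estimator and its votes.

## 3. Estimators

Both methods start in the same way. The tuning constants $C_1,\dots,C_5$ are taken large enough, in this order.

Split each group into four parts of size $N_0=\lfloor N/4\rfloor$. Let $\bar Y_k(t)$ count the observations with $Y_j\ge t$ in part 1 of group $k$. Estimate $1/G$ by
$$\widehat V_k(t)=\min\Big\{2L,\ \prod_{j\in\text{part 1}:\ \delta_j=0,\ Y_j<t}\Big(1+\frac1{\bar Y_k(Y_j)}\Big)\Big\}.$$
The product is the reciprocal of a Kaplan–Meier estimator with one extra subject at risk. The other observations of the group receive the weights $W_i=\delta_i\mathbf 1_{Y_i\le B}\widehat V_k(Y_i)$.

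Part 2 gives a preliminary LASSO estimator, with a weighted loss of the type used by Peng and Fine (2009):
$$\widetilde\beta_k\in\arg\min_{\|\beta\|\le L}\ \frac1{N_0}\sum_{i\in\text{part 2}}\big\{W_i(X_i^\top\beta-Y_i)_+-\tau X_i^\top\beta\big\}+\frac{C_1\ell}{\sqrt N}\|\beta\|_1 .$$
Its error will be shown to be at most $r=C_2\ell\sqrt{q/N}$. For $i$ in group $k$, put $I_i=\mathbf 1\{Y_i\le X_i^\top\widetilde\beta_k\}$.

### 3.1. Averaging method

This method corrects, averages and thresholds the local estimators, as Lee et al. (2017) do for least squares. The correction uses the stochastic matrix inversion of Agarwal et al. (2017).

In group $k$, compute $\widehat g=N_0^{-1}\sum_{i\in\text{part 3}}X_i(W_iI_i-\tau)$. Cut part 4 into $J=\lceil C_3\ell\rceil$ batches of size $N_1=\lfloor N_0/J\rfloor$, and put
$$\widehat H_j=\frac1{N_1r}\sum_{i\in\text{batch }j}W_i\,\mathbf 1\{0<Y_i-X_i^\top\widetilde\beta_k\le r\}\,X_iX_i^\top .$$
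With a sufficiently small constant $\varsigma>0$, set
$$d_0=0,\qquad d_j=d_{j-1}+\varsigma(\widehat g-\widehat H_jd_{j-1}),\quad j=1,\dots,J.$$
The group sends $\widehat\beta_k=\widetilde\beta_k-d_J$. The centre computes the average $\bar\beta$. The estimator $\check\beta^{\rm av}$ keeps the $q$ largest coordinates of $\bar\beta$ in absolute value and sets the others to zero.

**Theorem 1.** *Under (A1)–(A4) and (1), if moreover $N\ge\ell^4p^2/q$, then with probability at least $1-1/n$,*
$$\|\check\beta^{\rm av}-\beta^0\|^2\le C\ell^4\Big(\frac qn+\frac{q^2}{N^2}\Big),\qquad\|\bar\beta-\beta^0\|_\infty^2\le C\ell^4\Big(\frac1n+\frac{q^2}{N^2}\Big).$$
*Each message has $O(p\ell)$ bits.*

### 3.2. Subsampling method

Near $\widetilde\beta_k$, the loss of an observation is linear unless its residual is small, a fact exploited by Portnoy and Koenker (1997). We transmit the linear part in full and subsample only the remainder. This is a control variate, as in Johnson and Zhang (2013).

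Put
$$\bar r=C_4r\sqrt\ell,\qquad\pi=\min\Big\{1,\frac b{p\ell^2N\bar r}\Big\}.$$
Each observation of part 3 with $\delta_i=1$ and $|Y_i-X_i^\top\widetilde\beta_k|\le\bar r$ is retained independently with probability $\pi$. Let $\chi_i$ indicate that it is retained. Group $k$ sends $\widetilde\beta_k$, the retained triples $(X_i,Y_i,W_i)$, and
$$g_k=\sum_{i\in\text{part 3}}X_i\big(W_iI_i-\tau-\chi_iW_iI_i/\pi\big).$$
If this takes more than $b$ bits, it sends a default message. The centre forms the convex criterion
$$\widehat{\mathcal L}(\beta)=\frac1{KN_0}\Big(\sum_kg_k^\top\beta+\frac1\pi\sum_{i:\,\chi_i=1}W_i(X_i^\top\beta-Y_i)_+\Big).$$
The estimator $\check\beta^{\rm sub}$ minimises $\widehat{\mathcal L}(\beta)+\lambda\|\beta\|_1$ over $\|\beta-\widetilde\beta_1\|\le2r$, where
$$\lambda=C_5\,\ell\,n^{-1/2}(1+\ell^5pq/b)^{1/2}.$$

**Theorem 2.** *Under (A1)–(A4) and (1), with probability at least $1-1/n$,*
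$$\|\check\beta^{\rm sub}-\beta^0\|^2\le C\ell^7\,\frac qn\Big(1+\frac{pq}b\Big).$$

This bound does not involve $K$. Up to logarithms, about $q$ observations per group are enough to recover the full-data rate.

## 4. Choice of $K$ and $b$

We now show that no other aggregation does substantially better.

**Theorem 3.** *Suppose (1), and let $L\ge L_0(\tau,B,s)$ be large enough. For every aggregated estimator with $b$ bits, each of the following inequalities holds with probability at least $1/3$ under some law in $\mathcal P_s$:*

*(i)* $\displaystyle\quad\|\check\beta-\beta^0\|^2\ge c\Big[\frac qn+\ell^{-3s-4}\min\Big\{\Big(\frac qN\Big)^{s+1},\frac{pq^2}{nb}\Big\}\Big]$;

*(ii)* $\displaystyle\quad|\check\beta_1-\beta_1^0|^2\ge c\Big[\frac1n+\ell^{-3s-4}\min\Big\{\Big(\frac qN\Big)^{s+1},\frac{pq}{nb}\Big\}\Big]$.

*These laws can be chosen without censoring.*

The idea is as follows. A group locates the regression hyperplane only to within about $\sqrt{q/N}$. We add to the conditional distribution function an oscillation of slightly smaller wavelength $h$ and of amplitude at most $h^{s+1}$, which moves the quantile. Its phase depends on a projection of $X$ that the group cannot determine. We prove that $b$ bits then carry no more information about the oscillation than about $b/p$ complete observations.

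The three theorems together give the main result.

**Theorem 4.** *Suppose (1) and $L\ge L_0(\tau,B,s)$.*

*(i) If $s=1$ and $N\ge\ell^4p^2/q$, then*
$$c\,\ell^{-7}\psi\le\mathcal E_1\le C\ell^7\psi,\qquad\psi=\frac qn\Big(1+\min\Big\{\frac{qK^2}n,\frac{pq}b\Big\}\Big).$$

*(ii) For any $s$, if $(q/N)^{s+1}\ge pq^2/(nb)$, then*
$$c\,\ell^{-3s-4}\,\frac qn\Big(1+\frac{pq}b\Big)\le\mathcal E_s\le C\ell^7\,\frac qn\Big(1+\frac{pq}b\Big).$$

We omit logarithms in the following comments. Under the conditions of (i), the full-data rate $q/n$ is attainable if and only if $K\lesssim\sqrt{n/q}$ or $b\gtrsim pq$. For example, let $p=q=n^{1/4}$. Summaries of $p$ numbers support $n^{3/8}$ groups. With $n^{3/5}$ groups, every such summary multiplies the minimax squared error by at least $n^{1/4}$.

Part (ii) allows $p>N$. It also shows that no fixed degree of smoothness removes the obstruction.

Theorem 3(ii) is proved by testing $\beta_1^0=0$ against one non-zero value, so it also limits variable selection. For $s=1$, $b\approx p$ and $K\ge\sqrt{n/q}$, a coefficient of size about $\sqrt{q/n}$ cannot be reliably distinguished from zero.

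Our results concern rates and do not give limit laws. The lower bound uses error laws that depend on $X$. We make no claim for errors independent of $X$ or for expectile regression.

## 5. Proofs

An event is called *negligible* if its probability is $O(n^{-D})$, where $D$ can be made as large as required by enlarging the constants. A union of polynomially many negligible events is negligible. We write $\Delta=\beta-\beta^0$.

### 5.1. Preliminary lemmas

For a bounded function $V$ on $(-\infty,B]$, let $\|V\|_*^2=\mathbb E[V(Y)^2\mathbf 1_{Y\le B}]$ and
$$m_V(\beta)=\mathbb E\big[X\big(\delta\mathbf 1_{Y\le B}V(Y)\mathbf 1_{Y\le X^\top\beta}-\tau\big)\big].$$
This is the gradient of the expected weighted loss $\mathcal L_V$, normalised by $\mathcal L_V(\beta^0)=0$. For $V_0=1/G$ we omit the subscript. Put $H=\mathbb E[f(0|X)XX^\top]$. Its eigenvalues lie in $[c,C]$.

**Lemma 1.** *We have $\|m(\beta)-H\Delta\|\le C\|\Delta\|^2$. There is $c_1>0$ such that $\mathcal L(\beta)\ge c_1\|\Delta\|^2$ for $\|\Delta\|\le2L$. Moreover,*
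$$\|m_V(\beta)-m(\beta)\|\le C\|V-V_0\|_*,\qquad\|m_V(\beta)-m(\beta)-m_V(\beta^0)\|\le C\|V-V_0\|_\infty\|\Delta\|.$$

**Proof.** By (A1),
$$m(\beta)=\mathbb E\big[X\{F(\min(X^\top\Delta,\,B-X^\top\beta^0)\,|\,X)-\tau\}\big].$$
The expression in braces differs from $f(0|X)X^\top\Delta$ by at most $C(X^\top\Delta)^2$. This follows from Taylor's formula when $X^\top\Delta\le1/L$, and from boundedness of $F$ and $f$ otherwise. Now (A2) gives the first bound. That bound gives quadratic growth of $\mathcal L$ in a small ball, and convexity extends it to $\|\Delta\|\le2L$.

The third bound is the Cauchy–Schwarz inequality. For the fourth, use that, given $X$, the variable $T$ lies between $X^\top\beta^0$ and $X^\top\beta$ with probability at most $L|X^\top\Delta|$. ∎

The next lemma is a form of the classical fact that Kaplan–Meier bias is exponentially small away from the end of follow-up; compare Stute (1994).

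**Lemma 2.** *Outside a negligible event, $\|\widehat V_k-V_0\|_\infty\le C\sqrt{\ell/N}$. Also $\|\mathbb E\widehat V_k-V_0\|_\infty\le n^{-10}$.*

**Proof.** Let $V^\circ\le N_0+1$ be the untruncated product. Let $\mathcal N(t)$ count the censored observations of part 1 up to time $t$, and let $\Lambda=-\log G$. For $t<B$, and as long as $\bar Y_k>0$, the process $U(t)=V^\circ(t+)G(t)$ satisfies
$$dU=U_-\,(d\mathcal N-\bar Y_k\,d\Lambda)/\bar Y_k .$$
Stopped at the largest observation, it is a bounded martingale of mean one. The event $\bar Y_k(B)<N_0/(2L)$ has probability at most $e^{-cN}$. Hence $\|\mathbb EV^\circ-V_0\|_\infty\le CNe^{-cN}$.

Outside that event, $\log V^\circ(t)=\int_{(-\infty,t)}d\mathcal N/\bar Y_k+O(1/N)$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to $\mathcal N/N_0$ and $\bar Y_k/N_0$, and integrate by parts. The integral is then uniformly within $C\sqrt{\ell/N}$ of $\Lambda$, outside a negligible event. Since $V_0\le L$, truncation at $2L$ acts only on a negligible event. ∎

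The next two lemmas are standard tools for the LASSO; see van de Geer (2008).

**Lemma 3.** *Let $(X_i,\chi_i,\varphi_i)$ be at most $n$ independent triples. Suppose that $X_i$ satisfies (A2), $\chi_i\in\{0,1\}$, and $\varphi_i$ is a random $C$-Lipschitz function vanishing at zero. Let $\mu\ge\max(\ell,\sum_i\mathbb E\chi_i)$. For each $t>0$, outside a negligible event,*
$$\sup_{\|\Delta\|_1\le t}\Big|\sum_i\big\{\chi_i\varphi_i(X_i^\top\Delta)-\mathbb E\,\chi_i\varphi_i(X_i^\top\Delta)\big\}\Big|\le Ct\ell\sqrt\mu .$$

**Proof.** Take $k=\lceil\ell\rceil$ and independent random signs $\sigma_i$. Use symmetrisation and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), followed by Khintchine's inequality. The $L^k$ norm of the supremum is at most
$$Ct\,\Big\|\max_j\Big|\sum_i\sigma_i\chi_iX_{ij}\Big|\Big\|_{L^k}\le Ct\,p^{1/k}\sqrt k\,\max_j\Big\|\Big(\sum_i\chi_i\Big)^{1/2}\max_i|X_{ij}|\Big\|_{L^k}\le Ct\ell\sqrt\mu .$$
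Conclude by Markov's inequality. ∎

**Lemma 4.** *Let $\Theta\subset\{\|\Delta\|\le2L\}$ be convex and contain $\beta^0$. Let $\widehat{\mathcal L}$ be convex, $\lambda>0$ and $t=8\lambda q/c_1$. Suppose that*
$$|\widehat{\mathcal L}(\beta)-\widehat{\mathcal L}(\beta^0)-\mathcal L(\beta)|\le\lambda t/4\quad\text{whenever }\beta\in\Theta,\ \|\Delta\|_1\le t .$$
*Then every minimiser of $\widehat{\mathcal L}+\lambda\|\cdot\|_1$ on $\Theta$ has $\|\Delta\|^2\le8\lambda^2q/c_1^2$.*

**Proof.** Suppose that $\beta\in\Theta$ has $\|\Delta\|_1\le t$ and a penalised value no larger than that of $\beta^0$. Then
$$c_1\|\Delta\|^2+\lambda\|\Delta\|_1\le\lambda t/4+2\lambda\sqrt q\,\|\Delta\|\le\lambda t/2+c_1\|\Delta\|^2/2 .$$
So $\|\Delta\|_1\le t/2$, and the asserted bound holds for $\beta$. If a minimiser had $\|\Delta\|_1>t$, convexity would give such a $\beta$ with $\|\Delta\|_1=t$, a contradiction. ∎

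Condition on part 1 and apply Lemma 3 to part 2, with $\mu=N_0$. Together with Lemmas 1 and 2, this verifies the hypothesis of Lemma 4 for the preliminary estimator. Thus
$$\Omega_k=\big\{\|\widehat V_k-V_0\|_\infty\le C\sqrt{\ell/N},\ \ \|\widetilde\beta_k-\beta^0\|\le r\big\}$$
has a negligible complement. Note that $r\le C/\ell$ by (1).

### 5.2. Upper bounds

**Proof of Theorem 1.** Condition on parts 1 and 2 of group $k$, on the event $\Omega_k$. Let $\widetilde\Delta=\widetilde\beta_k-\beta^0$. The conditional mean of $\widehat H_j$ is
$$\widetilde H=\mathbb E\Big[XX^\top\frac1r\int_0^r(\widehat V_kG)(X^\top\widetilde\beta_k+u)\,\mathbf 1\{X^\top\widetilde\beta_k+u\le B\}\,f(X^\top\widetilde\Delta+u|X)\,du\Big].$$
The indicator vanishes only if $|X^\top\widetilde\Delta|+r\ge1/L$. The integrand therefore differs from $f(0|X)$ by at most $C(r+|X^\top\widetilde\Delta|)$, and $\|\widetilde H-H\|\le Cr$. In particular $E=\mathrm{Id}-\varsigma\widetilde H$ has norm at most $1-c$. Solving the recursion gives
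$$d_J=P\widehat g-e,\qquad P=(\mathrm{Id}-E^J)\widetilde H^{-1},\qquad e=\varsigma\sum_{j=1}^JE^{J-j}(\widehat H_j-\widetilde H)d_{j-1},$$
with $\|P-H^{-1}\|\le Cr$.

By Lemma 1, $m_{\widehat V_k}(\widetilde\beta_k)=H\widetilde\Delta+m_{\widehat V_k}(\beta^0)+O(r^2)$, and this vector has norm $O(r)$. Consequently, in Euclidean norm,
$$\widehat\beta_k-\beta^0=A_k+O(r^2),\qquad A_k=-H^{-1}m_{\widehat V_k}(\beta^0)-P\big(\widehat g-m_{\widehat V_k}(\widetilde\beta_k)\big)+e.\tag{2}$$
Set $A_k=0$ outside $\Omega_k$. The last two terms of $A_k$ have conditional mean zero. Since $m_V$ is affine in $V$, Lemma 2 gives $\|\mathbb EA_k\|\le Cn^{-10}$.

We next bound $\|A_k\|_\infty$, outside negligible events. The first term of $A_k$ is $O(\sqrt{\ell/N})$ by Lemma 1. Each coordinate of the second is $O(\sqrt{\ell/N})$ by sub-Gaussianity. In the same way, $\|\widehat g\|\le C\ell\sqrt{p/N}$.

For $e$, fix unit vectors $u,v$. The variable $u^\top\widehat H_jv$ is an average of $N_1$ independent terms whose absolute moments of order $i$ are at most $Cr\,i!\,(C/r)^i$. Also $N_1r\ge c\sqrt{Nq}\ge cp\ell^2$. Bernstein's inequality gives
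$$|u^\top(\widehat H_j-\widetilde H)v|\le C/\sqrt{p\ell}.\tag{3}$$
Since $d_{j-1}$ is independent of batch $j$, we may take $v$ parallel to $d_{j-1}$. Taking coordinate vectors for $u$ gives
$$\|d_j\|\le(1-c+C\ell^{-1/2})\|d_{j-1}\|+\varsigma\|\widehat g\|,$$
so $\|d_j\|\le C\|\widehat g\|$. Taking $u$ parallel to the rows of $E^{J-j}$ in (3) then gives $\|e\|_\infty\le C\sqrt{\ell/N}$.

Thus $\|A_k\|_\infty\le C\sqrt{\ell/N}$ outside a negligible event. The same recursion, with the variance bound $\mathbb E\|(\widehat H_j-\widetilde H)v\|^2\le C\ell^{-2}$, gives $\mathbb E\|A_k\|^2\le C$. Truncating the coordinates of $A_k$ at $C\sqrt{\ell/N}$ therefore changes their means by $O(n^{-10})$.

The groups are independent, so Hoeffding's inequality yields $\|K^{-1}\sum_kA_k\|_\infty\le C\ell/\sqrt n$. With (2), this proves the bound for $\bar\beta$. Finally, let $S$ be the union of the supports of $\check\beta^{\rm av}$ and $\beta^0$. Then
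$$\|\check\beta^{\rm av}-\beta^0\|\le2\|(\bar\beta-\beta^0)_S\|\le C\big(\ell\sqrt{q/n}+r^2\big).$$
Rounding adds at most $O(n^{-10})$. ∎

**Proof of Theorem 2.** Let $\bar V=K^{-1}\sum_k\widehat V_k$. The functions $(\widehat V_k-V_0)\mathbf 1_{\Omega_k}$ are independent, have norms at most $C\sqrt{\ell/N}$, and have means of norm $O(n^{-10})$. The expected $\|\cdot\|_*$-norm of their average is thus at most $C\sqrt{\ell/n}$. By the bounded differences inequality,
$$\|\bar V-V_0\|_*\le C\ell/\sqrt n\tag{4}$$
outside a negligible event. Condition on parts 1 and 2 of all groups, and suppose that (4) and all the $\Omega_k$ hold.

We have $\mathbb E\chi_i\le2L\bar r\pi$ and $b/(p\ell^2)\ge\ell^2$. Outside a negligible event, each group therefore retains at most $Lb/(p\ell^2)$ observations, and its message fits in $b$ bits. Rounding preserves convexity and changes $\widehat{\mathcal L}$ by $O(n^{-10})$ on the constraint set $\Theta$. This set contains $\beta^0$ and lies within $5r$ of every $\widetilde\beta_k$.

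Before rounding,
$$\widehat{\mathcal L}(\beta)=\frac1{KN_0}\sum_i\Big[(W_iI_i-\tau)X_i^\top\beta+\frac{\chi_i}\pi W_i\big\{(X_i^\top\beta-Y_i)_+-I_iX_i^\top\beta\big\}\Big],\tag{5}$$
where $i$ runs over part 3 of all groups. For an observation outside the band of half-width $\bar r$, the gradient of the expression in braces vanishes unless $|X_i^\top(\beta-\widetilde\beta_k)|\ge\bar r$. For each $\beta\in\Theta$, this event is negligible by (A2). So the gradient of $\mathbb E[\widehat{\mathcal L}(\beta)-\widehat{\mathcal L}(\beta^0)]$ is $m_{\bar V}(\beta)+O(n^{-10})$ on $\Theta$. By (4) and Lemma 1, this expectation differs from $\mathcal L(\beta)$ by at most $C\ell\|\Delta\|_1/\sqrt n$.

Apply Lemma 3 to the two terms of (5), with $\mu=KN_0$ and $\mu=2L\bar r\pi KN_0$ respectively. On $\|\Delta\|_1\le t$, the deviation from the expectation is at most
$$Ct\ell\Big(\frac1n+\frac{\bar r}{n\pi}\Big)^{1/2}\le\frac{Ct\ell}{\sqrt n}\Big(1+\frac{p\ell^2N\bar r^2}b\Big)^{1/2}\le\frac{Ct\ell}{\sqrt n}\Big(1+\frac{\ell^5pq}b\Big)^{1/2}.$$
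For $C_5$ large, Lemma 4 applies and gives $\|\check\beta^{\rm sub}-\beta^0\|^2\le C\lambda^2q$. ∎

### 5.3. An information inequality

We write $\mathrm{KL}$ for Kullback–Leibler divergence and $\mathrm I$ for mutual information, both with natural logarithms.

**Lemma 5.** *Let $d\ge\ell^3$, $\nu\le n$, $0<\eta\le1/2$ and $\nu\eta\le d\,\ell^{-3/2}$. Let $Q$ be the law of a vector $Z$ that has a subvector $\xi\sim N(0,\mathrm{Id}_d)$. Suppose that, for every $\vartheta\in\mathbb R^d$,*
$$\frac{dP_\vartheta}{dQ}(z)=1+2\,\mathrm{Re}\big(\omega(z)e^{\mathrm i\vartheta^\top\xi}\big)$$
*is a probability density, where $\omega$ is a complex function with $|\omega|\le\eta$. Let $\vartheta$ be random, with*
$$|\mathbb E e^{\mathrm i\vartheta^\top x}|\le\kappa(x):=\exp(-200\,\ell\|x\|^2/d)\quad\text{for all }x\in\mathbb R^d.$$
*Let $M$ be a finite-valued function of an i.i.d. sample $Z_1,\dots,Z_\nu$, and denote its laws by $P_\vartheta^M$ and $Q^M$. Then*
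$$\mathbb E_\vartheta\,\mathrm{KL}(P_\vartheta^M\|Q^M)\le\frac{20\eta^2}d\big(\mathrm I_Q(\xi_1,\dots,\xi_\nu;M)+1\big)+n^{-8}.$$

**Proof.** Let $\Xi$ be the matrix with columns $\xi_i$, and let $\mathrm I=\mathrm I_Q(\Xi;M)$. Expectations over samples are taken under $Q$. Put $k_0=\lfloor d/(400\ell)\rfloor$. For large $n$, we have $8e\nu\eta\le k_0$ and $2^{-k_0}\le n^{-10}$.

*Step 1: bounded conditional densities.* Let $\Lambda$ be the positive part of $\log(Q(M|\Xi)/Q(M))$, rounded up to an integer. The negative part of this logarithm has mean at most $1$, so $\mathbb E\Lambda\le\mathrm I+2$. Comparison with a geometric law bounds the entropy of $\Lambda$ by $\mathbb E\Lambda+1$.

Replace $M$ by $M'=(M,\Lambda)$, which can only increase the divergence. Given $M'$, the density of $\Xi$ with respect to its Gaussian law is at most $e^\Gamma$, where
$$\Gamma=\Lambda-\log Q(\Lambda|M)\ge0,\qquad\mathbb E\Gamma\le2\,\mathrm I+5.\tag{6}$$

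*Step 2: two copies of the sample.* The likelihood ratio of $M'$ is
$$l=\mathbb E\Big[\prod_i\frac{dP_\vartheta}{dQ}(Z_i)\,\Big|\,M'\Big].$$
The product expands as $\sum_u\omega_ue^{\mathrm i\vartheta^\top\Xi u}$ over $u\in\{-1,0,1\}^\nu$. Here $|\omega_u|\le\eta^{|u|}$, where $|u|$ is the number of non-zero coordinates. Take two conditionally independent copies of the sample given $M'$, with matrices $\Xi,\Xi'$. Then
$$\mathbb E_\vartheta l^2\le\mathbb E\Big[\sum_{u,u'}\eta^{|u|+|u'|}\kappa(\Xi u+\Xi'u')\,\Big|\,M'\Big].$$
The terms with $|u|+|u'|>k_0$ contribute at most $\sum_{j>k_0}(4e\nu\eta/j)^j\le2^{-k_0}$. For the others, use $2\eta^{|u|+|u'|}\le\eta^{2|u|}+\eta^{2|u'|}$ and the symmetry of the copies. We obtain
$$\mathbb E_\vartheta l^2\le2^{-k_0}+\mathbb E[\Sigma\,|\,M'],\qquad\Sigma=\sum_{|u|+|u'|\le k_0}\eta^{2|u'|}\kappa(\Xi u+\Xi'u').\tag{7}$$

*Step 3: thinning.* For $J\subset\{1,\dots,\nu\}$, define
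$$\Psi(J)=\sup_{x\in\mathbb R^d}\ \sum_{|u|+|u'|\le k_0,\ \mathrm{supp}(u')\subset J}\kappa(x+\Xi u+\Xi'u').$$
Splitting the sum according to the value of $u'_j$ shows that $1\le\Psi(J)\le\Psi(J\cup\{j\})\le3\Psi(J)$.

Let $\mathbb E_t$ denote expectation over a random set $J$ containing each index independently with probability $t$. Taking $x=0$ gives $\Sigma\le\mathbb E_{\eta^2}\Psi(J)$.

We use the following elementary inequality, in the spirit of Samorodnitsky (2016). If $t\le1/2$ and all increments $g(J\cup\{j\})-g(J)$ lie in $[0,\log3]$, then
$$\mathbb E_te^{g}\le\exp(\mathbb E_{2t}\,g).$$
To prove it, induct on $\nu$. Let $g_0$ and $g_1$ be the $\mathbb E_{2t}$-means of $g$ given that the last index is absent and present. Then $0\le g_1-g_0\le\log3$, and
$$\mathbb E_te^g\le(1-t)e^{g_0}+te^{g_1}\le e^{g_0+2t(g_1-g_0)},$$
because $e^x-1\le2x$ on $[0,\log 3]$. Hence
$$\Sigma\le\exp\big(\mathbb E_{2\eta^2}\log\Psi(J)\big).\tag{8}$$

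*Step 4: change of measure.* Finner's (1992) inequality states that $\mathbb E\prod_Jf_J^{w_J}\le\prod_J(\mathbb Ef_J)^{w_J}$. It holds when the underlying coordinates are independent, $f_J\ge0$ depends only on those in $J$, and the weights $w_J\ge0$ satisfy $\sum_{J\ni j}w_J=1$ for each $j$.

Fix $\Xi$, and let $\mathbb E'$ integrate over a standard Gaussian matrix $\Xi'$. Put
$$k_1=\lceil d/2\rceil,\qquad\Psi=\Psi(\{1,\dots,\nu\}),\qquad\Upsilon(\Xi)=(\mathbb E'\Psi^{k_1})^{1/k_1}.$$
Take $f_J=\Psi(J)^{k_1}$, and let $w_J$ be the probability of $J$ under $\mathbb E_{2\eta^2}$, divided by $2\eta^2$. With $\alpha_1=k_1/(2\eta^2)\ge1$, inequality (8) gives $(\mathbb E'\Sigma^{\alpha_1})^{1/\alpha_1}\le\Upsilon(\Xi)$. By Step 1 and Jensen's inequality,
$$\mathbb E[\Sigma\,|\,\Xi,M']\le e^{\Gamma/\alpha_1}\Upsilon(\Xi)\le e^{4\eta^2\Gamma/d}\,\Upsilon(\Xi).\tag{9}$$

*Step 5: we show that $\mathbb E\Upsilon\le1+n^{-10}$.* Here $\bar\Xi=(\Xi,\Xi')$ is a standard Gaussian $d\times2\nu$ matrix. Given $x$, let $v^*$ minimise $\|x+\bar\Xi v\|$ among the vectors $v=(u,u')$ in the sum defining $\Psi$. Then $\|\bar\Xi(v-v^*)\|\le2\|x+\bar\Xi v\|$ for all these $v$. Therefore
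$$\Psi\le\sum_{v\in\mathcal V}e^{-\gamma\|\bar\Xi v\|^2/2},\qquad\gamma=\frac{100\ell}d,\qquad\mathcal V=\{v\in\mathbb Z^{2\nu}:\|v\|^2\le4k_0\}.$$
Gaussian integration over the $d$ rows gives
$$\mathbb E\Psi^{k_1}\le\sum_{v_1,\dots,v_{k_1}\in\mathcal V}\det\Big(\mathrm{Id}+\gamma\sum_jv_jv_j^\top\Big)^{-d/2}.\tag{10}$$

For $A\succeq\mathrm{Id}$ and $t>0$, Poisson summation, used as in Banaszczyk (1993), gives
$$\sum_{v\in\mathbb Z^{2\nu}}e^{-tv^\top A^{-1}v}\le(\det A)^{1/2}\sum_{v\in\mathbb Z^{2\nu}}e^{-t\|v\|^2}.\tag{11}$$
Indeed, the Fourier transform of the summand on the left is at most $(\det A)^{1/2}$ times that of the summand on the right.

For $v\in\mathcal V$ we have $\gamma v^\top A^{-1}v\le4\gamma k_0\le1$, and $\log(1+x)\ge x/2$ on $[0,1]$. Thus, for any $j\ge d/2$,
$$\sum_{v\in\mathcal V}\det(A+\gamma vv^\top)^{-j/2}\le(\det A)^{-j/2}\sum_{v\in\mathcal V}e^{-\gamma d\,v^\top A^{-1}v/8}\le(1+n^{-10})(\det A)^{-(j-1)/2}.$$
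The last step uses (11) and $(\sum_{k\in\mathbb Z}e^{-12.5\,\ell k^2})^{2\nu}\le1+n^{-10}$. Sum out the vectors in (10) one at a time, with $j=d,d-1,\dots,d-k_1+1$. This gives $\mathbb E\Psi^{k_1}\le(1+n^{-10})^{k_1}$, and Jensen's inequality proves the claim.

*Step 6: conclusion.* Put $\zeta=\mathbb E[\Upsilon|M']-1+2^{-k_0}$. Then $\zeta\ge0$ and $\mathbb E\zeta\le2n^{-10}$. By (7), (9) and $l\le2^n$,
$$\mathbb E_\vartheta l^2\le t(M'):=\min\big\{e^{4\eta^2\Gamma/d}(1+\zeta),\ e^{2n}\big\}.$$
The expansion of Step 2 with a single copy gives $\mathbb E_\vartheta l\le2^{-k_0}+\mathbb E[\Psi(\emptyset)|M']\le1+\zeta$.

Now use $l\log l\le l\log t+l^2/t-l$ and $\mathbb El=1$. The mean divergence is at most
$$\mathbb E[(1+\zeta)\log t]\le\frac{4\eta^2}d\,\mathbb E\Gamma+(2n+1)\,\mathbb E\zeta .$$
The lemma follows from (6). ∎

### 5.4. Lower bound

The construction hides a fine perturbation inside the region of local uncertainty, as do Salehkaleybar et al. (2021). Periodic densities in a hidden direction also appear in Bruna et al. (2021).

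**Proof of Theorem 3.** There is no censoring in this proof. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $w=\min(\tau,1-\tau)/2$. Fix smooth distribution functions $F_-,F_+$ of laws supported in $[-2,-1]$ and $[1,2]$. Define
$$F_t(y)=w\Phi(y)+w\Phi(y-2t)+(\tau-w)F_-(y)+(1-\tau-w)F_+(y).$$
For $|t|\le1$, we have $F_t(t)=\tau$.

*Step 1: the terms $q/n$ and $1/n$.* Let $X$ be standard Gaussian, and give $T$ the conditional distribution function $F_{X^\top\theta}$. The divergence of the whole sample from its law at $\theta=0$ is at most $2n\|\theta\|^2$. If $\theta$ is $q$-sparse and $\|\theta\|^2\le q/n$, conditioning on $|X^\top\theta|\le\min(1,B)/2$ gives a law in $\mathcal P_s$. This changes the law of the sample by $o(1)$ in total variation.

The two points $0$ and $cn^{-1/2}e_1$ give the term $1/n$, and also the term $q/n$ for bounded $q$. For larger $q$, apply Fano's inequality to a Varshamov–Gilbert subset of $\{\pm cn^{-1/2}\}^q$; see Tsybakov (2009, Chapter 2).

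Put $d=\lfloor q/2\rfloor$. If $d<\ell^3$, these terms dominate the stated bounds, because $b\ge p$. We therefore suppose $d\ge\ell^3$.

*Step 2: the family of laws.* Set
$$\sigma^2=\frac1{N\ell^2},\qquad h^2=\frac{\sigma^2d}{800\,\ell},\qquad R=40\sigma\sqrt{d\ell}.$$
Then $h\le R/4$ and $R\to0$.

The coefficient vector will be $\theta+a$. The vector $a$ is supported on the first $d$ coordinates and satisfies $\|a\|\le\rho$, where $\rho$ will be chosen subject to
$$\bar\alpha:=5\sqrt\ell\,\rho\le h^{s+1}.\tag{12}$$
Among the other coordinates, form $d$ blocks of size $\lfloor(p-d)/d\rfloor\ge p/(4d)$. Choose one index uniformly and independently in each block, and call the resulting set $S$. Let $\theta_S\sim N(0,\sigma^2\mathrm{Id}_d)$, with $\theta=0$ outside $S$.

Fix a smooth function $\upsilon$ supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. For $x\in\mathbb R^p$, let $t=x^\top\theta$, and let $\alpha$ be $x^\top a$ clipped to $[-\bar\alpha,\bar\alpha]$. In the *ideal model*, $X$ is standard Gaussian, and $T$ has conditional distribution function $F_t+D$, where
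$$D(y)=-w\,U(y)\cos\frac{y-\alpha-t}h,\qquad U(y)=\upsilon(y/R)\,\{\Phi(y)-\Phi(y-2\alpha)\}.$$
We have $|D^{(j)}|\le C\bar\alpha h^{-j}$ for $j\le s+1$. By (12), $|D'|\le Ch$. So $F_t+D$ is a distribution function, its density is bounded below on $[-R,R]$, and the density has $s$ bounded derivatives. The bounds depend only on $\tau$ and $s$.

If $|t|\le R/4$ and $|x^\top a|\le\bar\alpha$, then at $y=t+\alpha=x^\top(\theta+a)$,
$$F_t(y)-\tau=w\{\Phi(t+\alpha)-\Phi(t-\alpha)\}=-D(y).$$
For such $x$, the conditional $\tau$-quantile is exactly $x^\top(\theta+a)$.

With probability $1-o(1)$, $\|\theta\|\le2\sigma\sqrt d$. For such $\theta$, the two conditions on $X$ fail with probability $O(n^{-12})$. Conditioning $X$ on them gives a law in $\mathcal P_s$ with $\beta^0=\theta+a$, provided $L\ge L_0$. It changes the law of the sample by $o(1)$ in total variation. We may therefore work in the ideal model.

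*Step 3: additional information for the centre.* Put $c_0=w\phi(1)$. The conditional density of $T$ is the sum of three non-negative components:

- a *central* component $c_0\mathbf 1_{|y|\le R}+D'(y)$, of mass $2c_0R$;
- a *Gaussian* component $w\phi(y-2x^\top\theta)$, of mass $w$;
- a remainder that does not depend on $x$, $\theta$ or $a$.

Attach to each observation the label of its component. Let $O_k$ consist of the labels and the non-central observations of group $k$. Its law does not depend on $a$. We reveal $\theta$ and all the $O_k$ to the centre, and we condition on the random seed.

Given $O_k$, the message $M_k$ is a function of the $\nu$ central observations of the group. Given also $\theta$ and $a$, these are i.i.d. With respect to $Q=N(0,\mathrm{Id}_p)\otimes\mathrm{Unif}[-R,R]$, their density is
$$1+2\,\mathrm{Re}\big(\omega(x,y)\,e^{\mathrm i x_S^\top\theta_S/h}\big),\qquad\omega=-\frac w{2c_0}\,\partial_y\big(U(y)e^{-\mathrm i(y-\alpha)/h}\big).$$
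The function $\omega$ does not depend on $\theta$, and $|\omega|\le\eta:=C\bar\alpha/h\le Ch$. For $a=0$, the law is $Q$.

*Step 4: what one group knows about $\theta$.* Only the Gaussian observations in $O_k$ depend on $\theta$. Let $\mathbf X$ be their design matrix, with columns $\mathbf X_j$. Given $(O_k,S)$, the vector $\theta_S$ is Gaussian with precision matrix $\sigma^{-2}\mathrm{Id}+4\mathbf X_S^\top\mathbf X_S$.

Outside a negligible event, $\|\mathbf X_S\|^2\le9N$ and $\nu\le NR$. The conditional covariance is then at least $\sigma^2\mathrm{Id}/2$, so the characteristic function of $\vartheta=\theta_S/h$ is bounded in modulus by $\kappa$. Also $\nu\eta\le CNRh\le Cd/\ell^2$. Hence Lemma 5 applies conditionally on $(O_k,S)$, with $\xi=x_S$.

We also need that the support stays hidden:
$$\mathbb E\max_j\mathbb P[j\in S\,|\,O_k]\le17d/p.\tag{13}$$
Fix a block and condition additionally on the coordinates of $\theta$ outside it. Let $z$ be the vector of Gaussian responses after subtracting their contribution. The posterior probability of an index $j$ in the block is proportional to
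$$(1+4\sigma^2\|\mathbf X_j\|^2)^{-1/2}\exp\frac{2\sigma^2(\mathbf X_j^\top z)^2}{1+4\sigma^2\|\mathbf X_j\|^2}.$$
Outside a negligible event $\mathcal B$, we have $\|\mathbf X_j\|^2\le2N$, $\|\theta\|_\infty\le C\sigma\sqrt\ell$ and $|\mathbf X_j^\top z|\le C\sqrt{N\ell}$, for all blocks and indices. The displayed quantities then lie in $[1/2,2]$. Consequently $\mathbb P[j\in S|O_k]\le16d/p+\mathbb P[\mathcal B|O_k]$ for every $j$, which proves (13).

*Step 5: the information in the messages.* Fix $O_k$. Under $Q$, the columns $X^1,\dots,X^p$ of the central design are independent. For each fixed set $S$, the chain rule gives
$$\mathrm I_Q(X^S;M_k)\le\sum_{j\in S}\mathrm I_Q(X^j;M_k\,|\,X^1,\dots,X^{j-1}).$$
The sum of these terms over all $j\le p$ is at most $b$. By (13), the mean of the left side over $(O_k,S)$ is at most $17bd/p$.

Apply Lemma 5. On the negligible event of Step 4, use instead that the divergence is at most $n$. Given $\theta$, divergences add over the groups. Let $\mathbb P_a$ be the joint law of $\theta$, the seed and $(O_k,M_k)_{k\le K}$. Since $b\ge p$, we obtain
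$$\mathrm{KL}(\mathbb P_a\|\mathbb P_0)\le CK\eta^2\,\frac bp+o(1)\le C\ell^4\,\frac{nb\,\rho^2}{pq}+o(1).\tag{14}$$

*Step 6: conclusion.* Condition (12) holds as soon as $\rho^2\le c\,\ell^{-3s-4}(q/N)^{s+1}$.

(i) Take
$$\rho^2=c\,\ell^{-3s-4}\min\{(q/N)^{s+1},\ pq^2/(nb)\}.$$
For small $c$, the bound (14) is at most $d/32$. By the Varshamov–Gilbert lemma, $\{\pm\rho/\sqrt d\}^d$ contains at least $e^{d/8}$ vectors at mutual distances at least $\rho$. Let $a$ be uniform on this set. Since $\theta$ is revealed, an estimator with error below $\rho/2$ identifies $a$. By Fano's inequality, identification fails with probability at least $3/4-o(1)$.

(ii) Take
$$\rho^2=c\,\ell^{-3s-4}\min\{(q/N)^{s+1},\ pq/(nb)\}$$
and $a\in\{0,\rho e_1\}$. For small $c$, the bound (14) is at most $1/50$. By Pinsker's inequality, every test has average error probability at least $0.45$. Thus $|\check\beta_1-\beta_1^0|\ge\rho/2$ with at least this average probability.

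Passing from the ideal model to $\mathcal P_s$ costs $o(1)$ in both cases. Combining these bounds with Step 1 proves the theorem. ∎

**Proof of Theorem 4.** The lower bounds are Theorem 3(i), since $q^2/N^2=(q/n)(qK^2/n)$. For the upper bound in (i), use whichever of Theorems 1 and 2 gives the smaller bound. For (ii), use Theorem 2. ∎
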